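# A cube-root law for high-dimensional Gaussian Monte Carlo from matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N(0,M)$ be a $d$-dimensional Gaussian vector with $\operatorname{tr}M\le\tau$, where $M$ is accessible only through matrix–vector products. Let $g$ be a $\kappa$-Lipschitz black-box function, and let $\rho=\kappa\sqrt\tau/\epsilon\ge1$. We estimate $E(g(X))$ within $\epsilon$, with probability $2/3$, from $O((d\rho^2)^{1/3})$ products and $O(\rho^2)$ values of $g$. No assumption on conditioning or eigenvalue decay is needed. When $\rho$ lies between a large absolute constant and $\sqrt d$, we prove that this number of products is optimal, up to a constant factor, among all adaptive randomized algorithms that use at most $e^{cd}$ values of $g$. In that range, estimating the expectation takes the same order of products as drawing a single vector within Wasserstein distance $\epsilon/\kappa$ of $X$.

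**Keywords:** Gaussian vectors, Monte Carlo simulation, randomized dimension reduction, matrix–vector products, query complexity

## 1 Introduction

Large covariance matrices are often available only as operators. A fast transform or a numerical solver returns $Mv$ for a given $v$, but neither a Cholesky factor nor the principal components of $M$ are known. The natural measure of cost is then the number of products with $M$. One can recover $M$ from $d$ products. One can also generate approximate samples by Krylov methods (Aune, Eidsvik and Pokern 2013; Chow and Saad 2014), at a price that is paid again for each sample.

Kahalé (2023) combines principal components analysis (PCA) with randomized dimension reduction (RDR), a method that redraws influential variables more frequently than the others (Kahalé 2020). For Lipschitz $g$ and rapidly decaying eigenvalues, his estimator has variance $O(\kappa^2\operatorname{tr}(M)/d)$ and costs about as much as one sample. It requires a preliminary eigendecomposition. The Markov chain of Kahalé (2019) avoids factorization, but reads a column of $M$ at every step.

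This paper asks how many products with $M$ are needed to compute a Gaussian expectation when all preprocessing is counted. With $\rho=\kappa\sqrt\tau/\epsilon$, the answer is
$$\Theta\big((d\rho^2)^{1/3}\big)\qquad\text{for }\rho_0\le\rho\le\sqrt d,$$
where $\rho_0$ is an absolute constant and up to $e^{cd}$ values of $g$ are allowed (Theorems 3.2 and 4.1). The same formula gives the cost of a single approximate sample. Thus a complete estimate can be had for the price of one sample, without eigenvalue decay or factorization. The endpoint $\rho=\sqrt d$ is the accuracy targeted by Kahalé (2023), and it costs $\Theta(d^{2/3})$ products. For $\sqrt d<\rho<d$ our bounds do not match. They differ by a factor of order at most $d^{1/9}$.

We also treat two variants. If the eigenvalues satisfy $\lambda_i\le i^{-b}$ with $b>1$, and $\kappa=1$, then $O(\epsilon^{-2/(b+1-2/b)})$ products suffice. This is optimal for $1<b<2$ in large dimension, under a similar limit on evaluations (Theorem 4.2). If products with a factor of $M$ and with its transpose are available, the complexity for $\rho\ge\rho_0$ drops to $\Theta(\min(d,\rho))$ (Theorem 5.1). The factor $d^{1/3}$ is therefore the cost of not knowing a square root.

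The algorithm is built from known ideas. It removes the leading components by a Nyström approximation (Frangella, Tropp and Udell 2023), much as Hutch++ does for traces (Meyer et al. 2021). It splits the remainder by Chebyshev polynomials, in the spirit of finite range decompositions (Bauerschmidt 2013), and applies RDR to the pieces. Cube roots from balancing deflation against Chebyshev acceleration are familiar for other problems (Axelsson and Lindskog 1986; Spielman and Woo 2009; Bakshi, Clarkson and Woodruff 2022).

The main work is the lower bound. The closest earlier results concern Gaussian sampling in total variation, given products with a precision matrix of bounded condition number (Chewi et al. 2023; Zhou and Suzuki 2026). Chewi et al. replace $m$ adaptive products by a block Krylov space with about $m^2$ vectors; see also Bakshi and Narayanan (2023). Such a space is too generous here, because our trace budget allows only $O(m)$ eigenvalues at the largest scale. We instead bound the growth of the polynomials that an adaptive algorithm actually generates (Lemma 4.1), and apply this bound at many scales. We condition on adaptive products as in Simchowitz, El Alaoui and Recht (2018) and Braverman et al. (2020).

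Arithmetic is exact throughout. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Reminder on Gaussian inequalities and random matrices

**Proposition 2.1.** Let $U\in\mathbb R^p$ and $\Omega\in\mathbb R^{p\times k}$ have independent $N(0,1)$ entries.

(a) (Poincaré inequality.) If $f$ is Lipschitz, then $\operatorname{Var}(f(U))\le E|\nabla f(U)|^2$.

(b) (Gordon 1988.) Let $T$ be a closed set of unit vectors with $E\max_{x\in T}\langle U,x\rangle\le\sqrt k/4$. The probability that $\Omega^Tx=0$ for some $x\in T$ is at most $e^{-k/10}$.

(c) (Davidson and Szarek 2001.) If $p\ge16k$, the singular values of $\Omega$ lie in $[\sqrt p/2,2\sqrt p]$, except with probability at most $2e^{-p/32}$.

For (b), Gordon's inequality gives $E\min_{x\in T}|\Omega^Tx|\ge\sqrt{k/2}-\sqrt k/4$, and Gaussian concentration gives the stated probability.

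A *GOE matrix* of order $n$ is a symmetric matrix $S$ whose entries on and above the diagonal are independent centered Gaussians. Their variance is $2/n$ on the diagonal and $1/n$ elsewhere.

**Proposition 2.2.** (a) (Davidson and Szarek 2001.) $\Pr(\|S\|>3)\le2e^{-n/4}$.

(b) (Simchowitz et al. 2018.) Let $v_1,\dots,v_t$ be chosen successively, using the earlier products $Sv_i$ and randomness independent of $S$. Condition on this randomness and on the $t$ products. Then the compression of $S$ to $\{v_1,\dots,v_t\}^\perp$ still has independent centered Gaussian entries with the above variances, in any orthonormal basis.

## 3 An RDR algorithm based on matrix–vector products

Let $M$ be positive semi-definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $X\sim N(0,M)$. We rescale $g$ so that $\kappa=1$. An algorithm knows a class of matrices containing $M$. It may request products $Mv$ and values $g(x)$ adaptively, and may use any amount of other computation and randomness. We consider two problems.

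* **Estimation.** For every $M$ in the class and every 1-Lipschitz $g$, return a number within $\epsilon$ of $E(g(X))$ with probability at least $2/3$.
* **Simulation.** For every $M$ in the class, return a random vector $Y$ such that $|E(g(Y))-E(g(X))|\le\epsilon$ for all 1-Lipschitz $g$.

### 3.1 The algorithm description

The parameters are an integer $k$, a number $\beta>0$, and two powers of two, $m=2^L$ and $n$. Let $\Omega$ be a $d\times k$ standard Gaussian matrix. With $+$ denoting the pseudo-inverse, set
$$B=M\Omega\big((\Omega^TM\Omega)^+\big)^{1/2},\qquad M_0=M-BB^T.$$
For $\ell\ge0$, set
$$\beta_\ell=4^{-\ell}\beta,\qquad A_\ell=M_\ell/\sqrt{\beta_\ell},\qquad M_{\ell+1}=M_\ell-A_\ell^2.$$
Then
$$M=BB^T+\sum_{\ell<L}A_\ell^2+M_L.\tag{1}$$
Only $B$ is stored. A product with $M_{\ell+1}$ takes two products with $M_\ell$, so a product with $A_\ell$ takes $2^\ell$ products with $M$.

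Let $s=\min(m,n)$. Let $n_\ell$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $s\,2^{-3\ell/2}$. The algorithm redraws level $\ell$ exactly $n_\ell$ times.

**Algorithm 1**

1. Draw $\Omega$ and compute $B$.
2. For $t=0,\dots,n-1$:
   * for each $\ell<L$ such that $n/n_\ell$ divides $t$, set $Z_\ell\gets A_\ell U$ with a new $U\sim N(0,I_d)$;
   * set $Y_t\gets BU'+\sum_{\ell<L}Z_\ell$ with a new $U'\sim N(0,I_k)$.
3. Return $f_n\gets n^{-1}\sum_t g(Y_t)$.

Since $n_\ell\le1+2m\,2^{-3\ell/2}$, the number of products is
$$k+\sum_{\ell<L}2^\ell n_\ell\le k+8m.$$

### 3.2 Explicit bounds on the error

Let $\nu(\beta)=\sum_i\min(1,\lambda_i/\beta)$.

**Lemma 3.1.** We have $0\preccurlyeq M_0\preccurlyeq M$. If $k\ge32\nu(\beta)$, then $\Pr(\|M_0\|>\beta)\le e^{-k/10}$.

*Proof.* We have $M_0=M^{1/2}(I-\Pi)M^{1/2}$, where $\Pi$ projects orthogonally onto the range of $M^{1/2}\Omega$. This gives the first claim.

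If $\|M_0\|>\beta$, there is a unit vector $u$ with $\Omega^TM^{1/2}u=0$ and $|M^{1/2}u|^2>\beta$. The unit vector $x=M^{1/2}u/|M^{1/2}u|$ lies in the range of $M$ and satisfies $\Omega^Tx=0$. In an eigenbasis of $M$,
$$\sum_{\lambda_i>0}x_i^2(1+\beta/\lambda_i)\le2.$$
Let $T$ be the set of unit vectors in the range of $M$ that satisfy this inequality. By the Cauchy–Schwarz inequality, $E\max_{x\in T}\langle U,x\rangle\le\sqrt{2\nu(\beta)}\le\sqrt k/4$. Proposition 2.1(b) now applies. ∎

**Theorem 3.1.** Let $g$ be 1-Lipschitz. Conditionally on any $\Omega$ for which $\|M_0\|\le\beta$,
$$E\big((f_n-E(g(X)))^2\big)\le\frac{\lambda_1+4\beta}{n}+\frac{4\beta}{m}+\sum_{i=1}^d\min\Big(\lambda_i,\frac{\beta}{m^2}\Big).\tag{2}$$

*Proof.* The map $x\mapsto x-x^2/\beta_\ell$ sends $[0,\beta_\ell]$ into $[0,\beta_\ell/4]$. By induction, $0\preccurlyeq M_\ell\preccurlyeq M$ and $\|M_\ell\|\le\beta_\ell$. Hence $\|A_\ell\|^2\le\beta_\ell$, and $\operatorname{tr}M_L$ is at most the last term of (2).

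By (1), adding an independent $N(0,M_L)$ vector to $Y_t$ gives a copy of $X$. The squared bias of $f_n$ is therefore at most $\operatorname{tr}M_L$.

Now view $f_n$ as a function of all the Gaussian vectors drawn in Step 2. It is $(\|B\|/n)$-Lipschitz in each of the $n$ vectors $U'$. It is $(\|A_\ell\|/n_\ell)$-Lipschitz in each of the $n_\ell$ vectors drawn at level $\ell$. By Proposition 2.1(a),
$$\operatorname{Var}(f_n)\le\frac{\lambda_1}{n}+\sum_{\ell<L}\frac{\beta_\ell}{n_\ell}\le\frac{\lambda_1}{n}+\frac{4\beta}{s}.$$
Finally, $1/s\le1/m+1/n$. ∎

**Theorem 3.2.** (a) On the class $\operatorname{tr}M\le\tau$, with $\rho=\sqrt\tau/\epsilon\ge1$, both problems can be solved with $O(\min(d,(d\rho^2)^{1/3}))$ products. Estimation uses $O(\rho^2)$ values of $g$.

(b) Let $b>1$, $\gamma=b+1-2/b$ and $\epsilon\le1$. On the class $\lambda_i\le i^{-b}$, both problems can be solved with $O(\epsilon^{-2/\gamma})$ products. Estimation uses $O(\epsilon^{-2})$ values of $g$. The constants depend only on $b$.

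*Proof.* In (a), if $\rho>d$, recover $M$ with $d$ products and sample exactly. Otherwise take $\beta=\tau/m$ and $k=32m$, so that Lemma 3.1 applies. The right side of (2) is at most
$$\frac{5\tau}{n}+\frac{4\tau}{m^2}+\frac{d\tau}{m^3}.$$
Since $\rho\le(d\rho^2)^{1/3}$, this is at most $\epsilon^2/4$ when $n\ge C\rho^2$ and $m\ge C(d\rho^2)^{1/3}$.

In (b), put $\tau=b/(b-1)$. Comparison with an integral gives $\operatorname{tr}M\le\tau$ and $\nu(x)\le\tau x^{-1/b}$ for $x>0$. Take $\beta=m^{-b}$ and $k=\lceil32\tau m\rceil$. The right side of (2) is at most $5/n+4m^{-b-1}+\tau m^{-\gamma}$. This is at most $\epsilon^2/4$ when $n\ge C\epsilon^{-2}$ and $m\ge C\epsilon^{-2/\gamma}$.

In both cases estimation fails with probability at most $1/4+e^{-k/10}<1/3$.

For simulation, return the projection of $Y_0$ onto the centered ball of radius $r=\tau/\epsilon$. When $\|M_0\|\le\beta$, the conditional bias for any 1-Lipschitz function is at most
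$$\sqrt{\operatorname{tr}M_L}+E(|X|-r)^+\le\frac\epsilon2+\frac{\tau}{4r}=\frac{3\epsilon}{4}.$$
The complementary event contributes at most $e^{-k/10}(r+\sqrt\tau)$. This is below $\epsilon/4$ for large $C$, since $k$ is at least $C$ times a positive power of $\sqrt\tau/\epsilon$, up to a fixed factor. ∎

## 4 Lower bounds on the number of products

We construct a covariance matrix with two large eigenspaces, one with eigenvalue zero and one with a small positive eigenvalue. A true sample has mass in the second and none in the first. The other eigenvalues are arranged so that $m$ products do not suffice to find any vector of this kind.

For a polynomial vector $p=(p_1,\dots,p_k)\in\mathbb R[x]^k$ and a matrix $H$ with columns $h_1,\dots,h_k$, write
$$p(S)\cdot H=\sum_ip_i(S)h_i.$$

### 4.1 Growth of adaptively generated polynomials

Let $S$ be a GOE matrix of order $n$, and let $W$ be a fixed $n\times k$ matrix with orthonormal columns. Start from the space $\mathcal Q_0=\mathbb R^k$ of constant polynomial vectors. At step $t$, choose $q\in\mathcal Q_{t-1}$, observe $S(q(S)\cdot W)$, and set $\mathcal Q_t=\mathcal Q_{t-1}+\mathbb R\,xq$. The choice may depend on earlier observations and on randomness independent of $S$. After $T$ steps, let
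$$R(x)=\sup\{|q(x)|^2:\ q\in\mathcal Q_T,\ |q(S)\cdot W|\le1\}.$$

**Lemma 4.1.** If $k,T\ge1$, $n\ge4(k+T)$ and $-1\le x\le1$, then
$$E(R(x))\le4k(T+1)e^{32kT/n}.$$

*Proof.* Let $E_t=\{q(S)\cdot W:q\in\mathcal Q_t\}$. Let $V_t$ be the span of the first $t$ vectors to which $S$ was applied, so that $SV_t\subset E_t$. Let $F_t$ be the orthogonal complement of $V_t$ in $E_t$.

We check inductively that $q\mapsto q(S)\cdot W$ is almost surely injective on $\mathcal Q_t$. Given this, a query in $V_t$ changes nothing. We discard such steps and add arbitrary steps at the end, which can only increase $R$. After subtracting a component in $V_t$ and rescaling, the next query is then a unit vector $v\in F_t$. By Proposition 2.2(b),
$$Sv=\Pi_{V_t}Sv+\xi v+\zeta+\chi v',$$
where $\Pi$ denotes orthogonal projection and $v'$ is a unit vector orthogonal to $E_t$. Given the past, $\xi$, $\zeta$ and $\chi$ are independent, with these laws:

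* $\xi\sim N(0,2/n)$;
* $\zeta$ is $N(0,I/n)$ on the $(k-1)$-dimensional space $F_t\cap v^\perp$;
* $n\chi^2$ is chi-squared with $r=n-k-t$ degrees of freedom.

Since $\chi>0$ almost surely, injectivity persists. Also $F_{t+1}=(F_t\cap v^\perp)\oplus\mathbb Rv'$.

Fix $x$ and a coordinate $i$. Define $\phi_t\in E_t$ by $\langle\phi_t,q(S)\cdot W\rangle=q_i(x)$ for $q\in\mathcal Q_t$. Then $\phi_{t+1}-\phi_t$ is a multiple of $v'$, and
$$\langle\phi_{t+1},Sv\rangle=x\langle\phi_t,v\rangle.\tag{3}$$
Set $u_t=\Pi_{F_t}\phi_t$, $w_t=\Pi_{F_t}S\Pi_{V_t}\phi_t$, and
$$\Phi_t=\frac{n-k-t}{n}|u_t|^2-x\langle u_t,w_t\rangle+|w_t|^2.$$
Our assumptions imply $\Phi_t\ge(|u_t|^2+|w_t|^2)/4$ and $\Phi_0\le1$.

Write $u_t=u_\perp+u_vv$ and $w_t=w_\perp+w_vv$, with $u_\perp$ and $w_\perp$ orthogonal to $v$. Put $y=xu_v-w_v$ and $\eta=\xi u_v+\langle\zeta,u_\perp\rangle$. Equation (3) and the symmetry of $S$ give
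$$u_{t+1}=u_\perp+\frac{y-\eta}{\chi}v',\qquad w_{t+1}=w_\perp+u_v\zeta+\chi u_vv'.$$
Let $E_*$ denote expectation given the past. Since $E_*\chi^2=r/n$ and $E_*\chi^{-2}=n/(r-2)$,
$$E_*\Phi_{t+1}=\frac{r-1}{n}|u_\perp|^2+\frac{r-1}{r-2}(y^2+E_*\eta^2)-x\langle u_\perp,w_\perp\rangle-xyu_v+|w_\perp|^2+\frac{r+k-1}{n}u_v^2.$$
We have the identity $y^2-xyu_v=w_v^2-xu_vw_v$. We also have $E_*\eta^2\le2|u_t|^2/n$, $y^2\le2(|u_t|^2+|w_t|^2)$ and $r-2\ge n/2$. Therefore
$$E_*\Phi_{t+1}\le\Phi_t+\frac{y^2}{r-2}+2E_*\eta^2+\frac{k-1}{n}u_v^2\le\Big(1+\frac{32k}{n}\Big)\Phi_t.$$
Since $|\phi_T|^2\le\sum_{t=0}^T|u_t|^2$, it follows that $E|\phi_T|^2\le4(T+1)e^{32kT/n}$. Summing over the $k$ coordinates proves the lemma. ∎

### 4.2 A hard covariance matrix

Fix $a\in(1,2)$. In Subsections 4.2 and 4.3, constants may depend on $a$. Let $m$ be a sufficiently large integer, and let $D$ be an integer with $m^{3/2}\le D\le m^3$. Let $N=\lceil4\sqrt m\rceil$, and let $J$ be the least integer with $2^{aJ}\ge\sqrt m$. A large constant $K$ and then a small constant $\delta\in(0,1/2]$ are chosen below.

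Let $\Lambda$ be block diagonal, with the following blocks.

* For $0\le j\le J$, a block $\theta_j^2S_j^2$. Here $\theta_j=Km2^{-j}$, and the $S_j$ are independent GOE matrices of order $n_j=\lceil32m2^{aj}\rceil$.
* For $0\le i\le N$, a block $i^2I$ of order $D_i=\max(\lceil D/(1+i)^4\rceil,32m)$. In particular $D_0=D$.
* A block $\delta^2I$ of order $D$.

The order $d_0$ of $\Lambda$ is at most $CD$. Let $P_0,\dots,P_N$ and $P_\delta$ be the restrictions to the scalar blocks. Define a norm by
$$\|z\|_*^2=m^{-3}|z|^2+\sum_{i=0}^N\frac{D}{D_i(1+i)^4}|P_iz|^2.$$
It satisfies $|P_0z|\le\|z\|_*\le\sqrt2\,|z|$.

Let $\mathcal A$ be the event that $\|S_j\|\le3$ for every $j$. Its probability tends to $1$ as $m\to\infty$. On $\mathcal A$, all eigenvalues are at most $(3Km)^2$. For $\theta\ge1$, the number of eigenvalues that are at least $\theta^2$ is at most
$$C\big(m^{1+a}\theta^{-a}+D\theta^{-3}\big).$$
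Indeed, the GOE blocks contribute a geometric sum. The scalar blocks contribute at most $CD\theta^{-3}+Cm^{3/2}1\{\theta\le N\}$, and the last term is at most $Cm^{1+a}\theta^{-a}$. Integrating and inverting this bound, and using $d_0\le CD$ for $\theta<1$, we obtain on $\mathcal A$
$$\operatorname{tr}\Lambda\le Cm^3,\qquad\lambda_i(\Lambda)\le C\big(\max(D,m^{1+a})/i\big)^{2/a}.\tag{4}$$

Let $M=O^T\Lambda O$, where $O$ is a Haar orthogonal matrix independent of $\Lambda$. Consider any algorithm that makes $m$ products with $M$ and receives no other information about it.

We generate $O$ during the run. If $O$ has been revealed on a subspace $E$, its restriction to $E^\perp$ is conditionally a uniform isometry onto $(OE)^\perp$. Let $H$ be an independent $d_0\times m$ standard Gaussian matrix with columns $h_t$. Starting from $E=\{0\}$, answer the $t$-th query $v$ as follows.

1. If $v\notin E$, send the normalized component of $v$ orthogonal to $E$ to the normalized component of $h_t$ orthogonal to $OE$. Enlarge $E$.
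2. Compute $\Lambda Ov$. If it is not in $OE$, give its normalized component orthogonal to $OE$ a uniform unit preimage in $E^\perp$. Enlarge $E$.
3. Return $O^T\Lambda Ov$.

At the end, complete $O$ uniformly. This produces the correct joint law.

Keeping track of linear combinations gives spaces $\mathcal P_0=\mathbb R^m$ and $\mathcal P_t=\mathcal P_{t-1}+\mathbb R\,xp^{(t)}$. Here $p^{(t)}\in\mathcal P_{t-1}$ satisfies $Ov=p^{(t)}(\Lambda)\cdot H$ for the $t$-th query. At the end of the run,
$$OE\subset\{p(\Lambda)\cdot H:p\in\mathcal P_m\}.\tag{5}$$
The run uses $\Lambda$ only through the $m$ products in Step 2.

### 4.3 Two eigenspaces that cannot be separated

**Lemma 4.2.** For a suitable $K$, there is a constant $C_1$, independent of $\delta$, with the following property. On an event $\mathcal G$ that does not depend on the final completion of $O$, and whose probability tends to $1$ as $m\to\infty$ uniformly over algorithms,
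$$\sqrt D\,|p(\delta^2)-p(0)|\le C_1\delta^2\,\|p(\Lambda)\cdot H\|_*\qquad\text{for all }p\in\mathcal P_m.$$

*Proof.* **The event.** Split the rows of $H$ according to the blocks of $\Lambda$. We first require that every piece with $r$ rows has smallest singular value at least $\sqrt r/2$. By Proposition 2.1(c), this holds with probability tending to $1$.

Write the piece belonging to $S_j$ as $W\Gamma$, where $W$ has orthonormal columns and $\Gamma$ is $m\times m$. The corresponding part of $p(\Lambda)\cdot H$ equals $q(S_j)\cdot W$, with $q(x)=\Gamma p(\theta_j^2x^2)$. Condition on $H$ and on the other blocks. Each product with $\Lambda$ then amounts to two steps of the process in Subsection 4.1. Lemma 4.1 applies with $k=m$ and $T=2m$, and Markov's inequality gives
$$\int_{-1}^1R(x)\,dx\le8m^2(2m+1)e^{64m^2/n_j}$$
except with probability at most $1/m$. We require this for each of the $O(\ln m)$ values of $j$. These requirements define $\mathcal G$.

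The Legendre expansion shows that a polynomial vector of degree at most $T$ satisfies $\max_{[-1,1]}|q|^2\le\frac12(T+1)^2\int_{-1}^1|q|^2$. Hence, on $\mathcal G$ and for large $m$,
$$|p(\theta^2)|\le m^3\exp(m2^{-aj})\,|p(\Lambda)\cdot H|\qquad\text{for real }|\theta|\le\theta_j.\tag{6}$$

**A bound on the real line.** If $p(\Lambda)\cdot H=0$, then $p=0$ by (6). We may thus normalize so that $\|p(\Lambda)\cdot H\|_*=\sqrt D$, which implies $|p(\Lambda)\cdot H|\le m^3$.

Fix a real unit vector $e$ and put $F(z)=\sum_le_lp_l(z^2)$. This is an even polynomial of degree at most $2m$. It suffices to show that $|F(\delta)-F(0)|\le C_1\delta^2$. The scalar blocks give
$$|F(i)|\le2(1+|i|)^2\qquad\text{for integers }|i|\le N.\tag{7}$$

Define $w(x)=4|x|^a$ for $|x|\le1$ and $w(x)=4+2\ln(2|x|)$ for $|x|>1$. We claim that
$$\ln|F(\theta)|\le2\sqrt m+m\,w\Big(\frac{\theta}{Km}\Big)\qquad\text{for all real }\theta.\tag{8}$$
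For $|\theta|\le Km$, apply (6) with the largest admissible $j$, and use $6\ln m\le\sqrt m$ and $m2^{-aJ}\le\sqrt m$. For $|\theta|>Km$, use Chebyshev's bound $|F(\theta)|\le(2|\theta|/(Km))^{2m}\max_{[-Km,Km]}|F|$.

**A bound in the complex plane.** We have $w(x)\le6|x|$, and $I=\int_{\mathbb R}w(x)x^{-2}dx$ is finite because $a>1$. For non-real $z$, the Poisson inequality for polynomials states that
$$\ln|F(z)|\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}z|}{|\theta-z|^2}\ln|F(\theta)|\,d\theta.$$
Insert (8). For $|\theta|\le2|z|$, the last term of (8) is at most $12|z|/K$. For $|\theta|>2|z|$, the kernel is at most $4|z|/(\pi\theta^2)$. Choosing $K=8(12+4I/\pi)$ gives, for all complex $z$,
$$\ln|F(z)|\le2\sqrt m+|z|/8.\tag{9}$$

**Interpolation.** Let
$$G(z)=F(z)\Big(\frac{\sin(z/32)}{z/32}\Big)^4.$$
By (7), $\sum_{|i|\le N}|G(i)|\le C$. By (9) and the inequality $|\sin z|\le|z|e^{|z|}$, we have $|G|\le e^N$ on the circle of radius $2N$.

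Interpolate $G$ at $-N,\dots,N$. The node polynomial is $\omega(z)=z\prod_{i=1}^N(z^2-i^2)$. For $|z|\le1/2$ we have $|\omega(z)|\le2|z|(N!)^2$, while
$$|\omega'(i)|=(N+i)!\,(N-i)!\ge(N!)^2.$$
So every Lagrange basis polynomial has modulus at most $2$ on this disc. On the circle of radius $2N$ we have $|\omega|\ge2N(3N^2)^N$. Hermite's contour formula therefore bounds the interpolation error on the disc by $(e/3)^N\le1$.

Hence $G$, and therefore $F$, is bounded by an absolute constant on $|z|\le1/2$. Since $F$ is even, $F(z)-F(0)$ has a double zero at the origin. The Schwarz lemma gives $|F(\delta)-F(0)|\le C_1\delta^2$. ∎

**Lemma 4.3.** There is a constant $C_2$, independent of $\delta$, such that the function
$$\psi(z)=|P_\delta z|-4|P_0z|-C_2\delta^2\|z\|_*$$
has the following property. For any vector $x$ computed by the algorithm from its randomness and its $m$ products,
$$\Pr(\mathcal G\text{ and }\psi(Ox)>0)\le e^{-cD}.$$

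*Proof.* Split $x$ along $E$ and $E^\perp$. Given the run, the image of the second part has a uniform direction in $(OE)^\perp$. It can be realized as a multiple of $h-\Pi_{OE}h$, for a new standard Gaussian vector $h$. By (5), we may therefore write
$$z:=Ox=p(\Lambda)\cdot H+\alpha h,\qquad p\in\mathcal P_m,\ \alpha\in\mathbb R.$$
Except with probability $e^{-cD}$, we have $\|h\|_*\le C\sqrt D$, and the two $D\times(m+1)$ matrices $P_0[H\ h]$ and $P_\delta[H\ h]$ have singular values in $[\sqrt D/2,2\sqrt D]$. In that case
$$\sqrt D\,|(p(0),\alpha)|\le2|P_0z|\le2\|z\|_*.$$
It follows that $\|p(\Lambda)\cdot H\|_*\le\|z\|_*+|\alpha|\,\|h\|_*\le C\|z\|_*$. On $\mathcal G$, Lemma 4.2 then gives
$$|P_\delta z|\le2\sqrt D\big(|(p(0),\alpha)|+|p(\delta^2)-p(0)|\big)\le4|P_0z|+C_2\delta^2\|z\|_*.\qquad∎$$

**Proposition 4.1.** Fix $a\in(1,2)$. There are constants $c$, $C$ and $m_0$ such that the following holds for integers $m\ge m_0$, $m^{3/2}\le D\le m^3$ and $d\ge CD$, and for $\mu>0$. Consider the class of $d\times d$ positive semi-definite matrices with
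$$\operatorname{tr}M\le C\mu m^3,\qquad\lambda_i\le C\mu\big(\max(D,m^{1+a})/i\big)^{2/a}\quad(1\le i\le d).$$
If $\epsilon\le c\sqrt{\mu D}$, simulation on this class requires more than $m$ products. So does estimation with at most $e^{cD}$ values of $g$.

*Proof.* By scaling and by padding with zero coordinates, we may take $\mu=1$ and $d=d_0$. On $\mathcal A$, the matrix $M=O^T\Lambda O$ belongs to the class, by (4).

Fix $\Lambda$ in $\mathcal A$ and let $Z\sim N(0,\Lambda)$. Then $P_0Z=0$, and $|P_\delta Z|\ge\delta\sqrt D/2$ with probability at least $0.9$. Moreover,
$$E\|Z\|_*^2=m^{-3}\operatorname{tr}\Lambda+D\sum_{i=0}^N\frac{i^2}{(1+i)^4}\le CD,$$
with $C$ independent of $\delta$. Let $s=\delta\sqrt D/4$. Fix $\delta$ so small that $\psi$ is 6-Lipschitz and $C_2\delta^2\|Z\|_*\le s$ with probability at least $0.9$. Then $\psi(Z)\ge s$ with probability at least $0.8$. The function
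$$g(x)=\tfrac16\min\big(s,\psi(Ox)^+\big)$$
is 1-Lipschitz and takes values in $[0,s/6]$. On $\mathcal A$, its mean under $N(0,M)$ is at least $2s/15$. We choose $c$ so that $\epsilon<s/15$.

Suppose an estimation algorithm respects both budgets. Run it on $(M,0)$ and on $(M,g)$ with the same randomness. The runs coincide unless $g$ is nonzero at an evaluation point of the first run. That run learns about $M$ only through products. By Lemmas 4.2 and 4.3 and a union bound, the runs differ with probability at most $0.1$, once $c$ is small and $m_0$ is large.

On the other hand, given $\mathcal A$, both runs succeed with probability at least $1/3$, and their outputs then differ. As $\Pr(\mathcal A)\ge0.9$, this is a contradiction.

For a simulation algorithm with output $Y$, the same lemmas give $\Pr(g(Y)>0\mid\mathcal A)\le0.2$. Thus $E(g(Y)\mid\mathcal A)\le s/30$. For some matrix in the class, the bias is then at least $2s/15-s/30>\epsilon$. ∎

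### 4.4 Optimality of the algorithm

**Theorem 4.1.** There are absolute constants $c>0$ and $\rho_0$ such that the following holds on the class $\operatorname{tr}M\le\tau$ whenever $\rho_0\le\rho\le\sqrt d$. Every simulation algorithm makes at least $c(d\rho^2)^{1/3}$ products in the worst case. So does every estimation algorithm that uses at most $e^{cd}$ values of $g$.

*Proof.* Apply Proposition 4.1 with $a=3/2$ and
$$D=\lfloor d/C\rfloor,\qquad m=\lfloor c_1(d\rho^2)^{1/3}\rfloor,\qquad\mu=\frac{\tau}{Cm^3}.$$
For large $d$ we have $D\ge d/(2C)$, and so $\mu D\ge\epsilon^2/(2C^2c_1^3)$. Since $\rho^2\le d$, we also have $m^{3/2}\le c_1^{3/2}d$. A small $c_1$ thus ensures both the accuracy condition and $m^{3/2}\le D$. A large $\rho_0$ then ensures that $d$ is large, $m\ge m_0$ and $m^3\ge D$. ∎

**Theorem 4.2.** Let $1<b<2$ and $\gamma=b+1-2/b$. There are constants $c$ and $C$, depending only on $b$, such that the following holds on the class $\lambda_i\le i^{-b}$ whenever $\epsilon\le c$ and $d\ge C\epsilon^{-2/(b-1)}$. Simulation requires at least $c\,\epsilon^{-2/\gamma}$ products. So does estimation with at most $\exp(c\,\epsilon^{-2/(b-1)})$ values of $g$.

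*Proof.* Apply Proposition 4.1 with $a=2/b$, $D=\lceil m^{1+a}\rceil$ and $\mu=D^{-b}/C$. The matrices in its class satisfy $\lambda_i\le i^{-b}$. Since $(1+a)(b-1)=\gamma$, the quantity $\mu D$ is of order $m^{-\gamma}$. Take $m=\lfloor c_1\epsilon^{-2/\gamma}\rfloor$ with $c_1$ small. Then $D$ is of order $\epsilon^{-2/(b-1)}$, and all the conditions hold for small $\epsilon$. ∎

For comparison, truncating the PCA expansion at accuracy $\epsilon$ requires of order $\epsilon^{-2/(b-1)}$ components on this class. In this sense, $m$ products are worth $m^{1+2/b}$ principal components.

## 5 Covariance products versus factor products

Suppose now that $M=AA^T$ for a $d\times d$ matrix $A$, and that products with $A$ and $A^T$ are available. Standard Monte Carlo then uses of order $\rho^2$ products in the worst case. The next theorem extends the quadratic gain of Hutch++ from traces to Lipschitz expectations. Its lower bound adapts arguments for trace estimation (Meyer et al. 2021; Jiang et al. 2021).

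**Theorem 5.1.** On the class $\operatorname{tr}(AA^T)\le\tau$, with $\rho\ge\rho_0$, estimation takes $\Theta(\min(d,\rho))$ products with $A$ and $A^T$. The upper bound is attained by an unbiased estimator using $O(\rho^2)$ values of $g$. The lower bound holds for $g(x)=|x|$.

*Proof.* If $\rho>d$, recover $A$ and use standard Monte Carlo. Otherwise let $k=32m$, and let the columns of $Q$ be an orthonormal basis of the range of $A^T\Omega$. Set $B=AQ$ and $A_0=A(I-QQ^T)$. Then $A_0A_0^T=M_0$ and $BB^T+M_0=M$.

Run Steps 2 and 3 of Algorithm 1 with the single level $A_0$, redrawn $m$ times, and with $n=m^2$. This takes at most $65m$ products in all, and each $Y_t$ is exactly $N(0,M)$ given $\Omega$. Lemma 3.1 gives $E\|M_0\|\le\tau/m+\tau e^{-3m}\le2\tau/m$. As in Theorem 3.1,
$$\operatorname{Var}(f_n)\le\frac\tau n+\frac{E\|M_0\|}{m}\le\frac{3\tau}{m^2}.$$
It suffices to take $m\ge3\rho$.

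For the lower bound, let $p=\lfloor\min(d,\rho)\rfloor$. At least one product is needed, so we may assume that $p$ is large. On the first $p$ coordinates take
$$A=\sqrt{\tau/(4p)}\,\big((1+\theta)I+S\big),\qquad\theta\in\{0,C_3/p\},$$
where $S$ is a GOE matrix of order $p$ and $C_3/p\le1/2$. With probability at least $0.99$, we have $\|S\|\le3$, $\operatorname{tr}S=O(1)$ and $\operatorname{tr}S^2=p+O(1)$. In that case $\operatorname{tr}M\le\tau$. Since $\operatorname{Var}|X|\le\|A\|^2$, we also have
$$(E|X|)^2=\frac\tau4\big((1+\theta)^2+1+O(1/p)\big),$$
with a constant independent of $C_3$. For large $C_3$, the two resulting ranges of $E|X|$ are more than $2\sqrt\tau/p\ge2\epsilon$ apart. An estimation algorithm thus identifies $\theta$ with probability at least $0.66$.

We may assume that the queries are orthonormal. By Proposition 2.2(b), each answer depends on $\theta$, given the past, only through one $N(\theta,2/p)$ variable. The Kullback–Leibler divergence after $m$ queries is therefore at most $mC_3^2/(4p)$. Pinsker's inequality forces $m\ge cp$. ∎

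A product with $M$ is two products with a factor, so this lower bound also applies when only $M$ is available. For $\sqrt d<\rho<d$ and large $d$, Theorems 3.2, 4.1 and 5.1 place the complexity of estimation, with at most $e^{cd}$ values of $g$, between $c\max(d^{2/3},\rho)$ and $C(d\rho^2)^{1/3}$. We leave its exact order in that range open, as well as the optimality of Theorem 3.2(b) for $b\ge2$.
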